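# HOW THE ORDER OF A U-STATISTICS TYPE LOCATION ESTIMATE LIMITS ITS ROBUSTNESS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Many estimates of location in $R^d$ pool a criterion over all subsets of $m$ observations. We study how their limiting bias under a fixed fraction $\varepsilon\le1/4$ of gross errors depends on $m$.

First, we consider the weighted spatial median of an arbitrary statistic of order $m$, at normal models whose unknown dispersion matrix has eigenvalues in $[1/\kappa,1]$, $\kappa\ge2$. If $m\log(2m)\le c(\varepsilon)d$, every such estimate has maximum Euclidean bias at least of order $\sqrt\varepsilon$, and maximum Mahalanobis bias at least of order $\sqrt\varepsilon\min(\kappa^{1/2},d^{1/6})$. If $m\ge C(d+\log\kappa)/\varepsilon^2$, one of them attains the optimal rate $\varepsilon$ in both norms.

Second, we consider arbitrary bounded or Lipschitz location kernels, convex or not, whose criterion is minimized to a tolerance that is polynomially small in $d$. At the spherical normal model, and for $m$ above an absolute constant, the best possible bias is $1+(d/m)^{1/4}$, up to constants and a factor $(\log d)^{3/4}$.

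*Key words and phrases.* Hodges–Lehmann estimate, spatial median, U-statistics, maximum bias, gross error model, Poisson process.

## 1. Introduction.

Chaudhuri (1992) defined the $m$th order Hodges–Lehmann estimate as the spatial median of the averages of all subsets of $m$ observations. He proved that its efficiency at the spherical normal law increases with both the order $m$ and the dimension $d$. The construction is very flexible. The average may be replaced by any other statistic [Zhou and Serfling (2008)], and the Euclidean distance by another kernel [Bose (1998), Brunel (2025)]. The order may also be allowed to grow [Minsker and Yao (2026)].

Such estimates are meant to combine resistance to outliers with the convenient theory of U-statistics. This paper asks the robustness counterpart of Chaudhuri's efficiency question: how do $m$ and $d$ determine the bias that gross errors can cause?

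The benchmark is Tukey's median. At a normal model with contamination $\varepsilon\le1/4$, its Mahalanobis bias is of order $\varepsilon$ in every dimension, and no estimate does better [Donoho and Gasko (1992), Chen, Gao and Ren (2018)]. At the other end, the bias is of order $\varepsilon\sqrt d$ for the spatial median [Lai, Rao and Vempala (2016), Diakonikolas et al. (2016)], and at least that for smooth convex radial M-estimates [Prasad, Balakrishnan and Ravikumar (2019)]. These negative results concern $m=1$. The bound of He and Simpson (1993) for locally linear estimates concerns the limit $\varepsilon\to0$, and it does not say what a large order can achieve at fixed $\varepsilon$.

We show, in two settings, that the order needed for optimal robustness is $d$ up to logarithmic factors. Theorem 3.1 treats exact spatial medians of arbitrary statistics when the dispersion matrix is unknown. Theorem 3.2 treats all bounded or Lipschitz kernels at a positive tolerance, and it gives the whole trade-off between order and bias when the dispersion matrix is known.

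The closest earlier work is on robust testing. Diakonikolas, Kane and Stewart (2017) showed that a number of observations linear in $d$ is needed. Canonne et al. (2023) found the dependence on the separation, which includes the fourth power that appears in Theorem 3.2. Those results bound what can be done with one sample of size $m$. An estimate of order $m$ averages over unboundedly many such samples, so it can exploit very small differences between their distributions. Our main tool against this is a derivative inequality for polynomial functionals of a measure (Proposition 5.2). Borrowed ingredients are credited in Remark 4.

## 2. Notation and definitions.

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the total mass of a positive measure. Put $U(y)=y/|y|$ and $U(0)=0$. The standard normal law on $R^d$ is $N$, and $Z$ has this law. Throughout, $d\ge2$ and $0<\varepsilon\le1/4$. The *neighborhood* $\mathcal V(P)$ of a law $P$ consists of all probability measures $F\ge(1-\varepsilon)P$.

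A *spatial U-median of order $m$* is specified by measurable maps $h:(R^d)^m\to R^d$ and $w:(R^d)^m\to[0,1]$. It minimizes $\sum w|h-\theta|$, the sum being over all $m$-tuples of distinct observations. As is customary in bias theory, we work with its population version. Its values at $F$ are the minimizers of
$$\theta\mapsto\int w(x)\{|h(x)-\theta|-|h(x)|\}\,dF^m(x).$$
Minimizers exist, because this function is coercive or identically zero. Chaudhuri's estimate has $w=1$ and $h$ the average. We assume no equivariance, continuity or moment condition.

For $\kappa\ge2$, define the maximum Euclidean and Mahalanobis biases
$$B^E=\sup|\theta-\mu|,\qquad B^M=\sup|\Sigma^{-1/2}(\theta-\mu)|.$$
The suprema are over $\mu\in R^d$, matrices $\kappa^{-1}I_d\preceq\Sigma\preceq I_d$, laws $F\in\mathcal V(N(\mu,\Sigma))$ and values $\theta$ of the estimate at $F$. Clearly $B^E\le B^M$.

Next, write $x-\theta=(x_1-\theta,\dots,x_m-\theta)$. A *normalized kernel* of order $m$ is a measurable $\rho:(R^d)^m\to R$ such that either $|\rho|\le1$, or $|\rho(x-\theta)-\rho(x)|\le|\theta|$ for all $x$ and $\theta$. Put
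$$Q(F,\theta)=\int\{\rho(x-\theta)-\rho(x)\}\,dF^m(x).$$
Call $\theta$ an *$\eta$-minimizer* at $F$ if $Q(F,\theta)\le\inf Q(F,\cdot)+\eta$. Let $B_\eta(\rho)$ be the supremum of $|\theta-\mu|$ over all $\mu$, all $F\in\mathcal V(N(\mu,I_d))$ and all $\eta$-minimizers at $F$. We set $B_\eta(\rho)=\infty$ if some such $F$ has none.

## 3. Main results.

**THEOREM 3.1.** *There are absolute constants $c_0,C_0>0$ and a constant $c(\varepsilon)>0$ such that the following hold for all $\kappa\ge2$.*

(a) *If $m\log(2m)\le c(\varepsilon)d$, then every spatial U-median of order $m$ satisfies*
$$B^E\ge c_0\sqrt\varepsilon,\qquad B^M\ge c_0\sqrt\varepsilon\,\min(\kappa^{1/2},d^{1/6}).$$

(b) *If $m\ge C_0(d+\log\kappa)/\varepsilon^2$, then the spatial median of the Tukey medians of all subsets of size $m$ satisfies $B^E\le B^M\le12\varepsilon$.*

**THEOREM 3.2.** *There are absolute constants $m_0,C_1$ and a constant $c_1(\varepsilon)>0$ such that the following hold for $0<\eta\le1$.*

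(a) *Every normalized kernel of any order $m$ satisfies*
$$B_\eta(\rho)\ge c_1(\varepsilon)\left\{1+\frac{(d/m)^{1/4}}{[\log(d/\eta)]^{3/4}}\right\}.$$

(b) *For every $m\ge m_0$ there is a normalized, orthogonally invariant kernel of order $m$, with $\rho(x-\theta)$ convex in $\theta$, such that*
$$B_\eta(\rho)\le C_1\{1+(d/m)^{1/4}\}.$$
*This bound remains valid when $N(\mu,I_d)$ is replaced by any law with mean $\mu$ and dispersion matrix at most $I_d$.*

The next statement follows at once.

**COROLLARY 3.3.** *Fix $\varepsilon$, $A>0$ and $b\ge\max(3,2C_1)$. There are $c,C>0$ such that, for all large $d$:*

(a) *with $\kappa=d$, the least order of a spatial U-median with $B^M\le b$ lies between $cd/\log d$ and $Cd$;*

(b) *with $\eta=d^{-A}$, the least order of a normalized kernel with $B_\eta\le b$ lies between $cd/(\log d)^3$ and $Cd$.*

## 4. Remarks and discussion.

**REMARK 1.** The transition in Theorem 3.1 is abrupt. With $\kappa=d$, the best Mahalanobis bias falls from a power of $d$ to $O(\varepsilon)$ while the order changes by a factor of order $\log d$. Thus pooling by the spatial median gives optimal robustness only when a single subset is almost large enough to give it alone. Efficiency behaves quite differently: by Chaudhuri's computations, it is already close to 1 at the spherical normal law for small $m$.

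**REMARK 2.** The difficulty in Theorem 3.1(a) is that $h$ may take enormous values that nearly cancel on average. The estimate may then behave like a polynomial of degree $m$ in $F$ with very large coefficients. Closeness of two $m$-sample distributions in total variation does not by itself control such a polynomial. Proposition 5.2 shows that a small added contamination brings any polynomial to a point at which all its derivatives are moderate relative to its value. We spend half of the contamination on this step, and the other half on concealing the center.

**REMARK 3.** A tolerance $d^{-A}$ is natural when the criterion is computed from polynomially many subsets. Theorem 3.2(a) also applies to exact minimizers of criteria that are not too flat. Suppose that, throughout the neighborhoods, $Q(F,\theta)>\min Q(F,\cdot)+\eta$ whenever $\theta$ is at distance more than 1 from the set of minimizers. Then the exact minimizers have maximum bias at least $B_\eta(\rho)-1$.

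**REMARK 4.** Several ingredients come from earlier work.

- Hiding a moment matching law in a random direction is due to Diakonikolas, Kane and Stewart (2017). Three matched moments were used for an unknown dispersion matrix by Diakonikolas et al. (2022).
- Lemma 5.3 is a computation of the kind made by Brennan et al. (2021).
- The duality in Lemma 5.4 follows Lepski, Nemirovski and Spokoiny (1999). The change of measure in Lemma 5.5 is in the spirit of Catoni and Giulini (2017).
- Bounds on derivatives relative to values are known for polynomials at Gaussian points [Kane (2011)]. Orthogonal polynomials in jump sizes go back to Nualart and Schoutens (2000).
- Theorem 3.1(b) is a routine pooling argument like that of Minsker (2015).
- The kernel in Theorem 3.2(b) uses a tournament as in Lugosi and Mendelson (2019). It also uses the norm $(\tau^2+|y|^2)^{1/2}$ of a vector with one extra coordinate, which is suggested by Chaudhuri's observation that appending noise can improve a median.

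**REMARK 5.** The logarithmic gaps remain open, and we have not optimized the exponent $1/6$ or the dependence on $\varepsilon$. We do not know whether Theorem 3.1(a) extends to all convex kernels, or whether the rate in Theorem 3.2(a) holds at tolerance zero. No claim is made that our kernels can be computed quickly.

## 5. Proofs of the results stated in Section 3.

By a *form of degree $m$* we mean a map $\Pi(F)=\int p\,dF^m$ on finite measures, where $p$ is bounded, measurable and takes values in a Euclidean space. We may take $p$ symmetric. Put
$$\partial^j\Pi(F;x_1,\dots,x_j)=\frac{m!}{(m-j)!}\int p(x_1,\dots,x_j,y)\,dF^{m-j}(y).$$
For a finite signed measure $\nu$,
$$\Pi(F+\nu)=\sum_{j=0}^m\frac1{j!}\int\partial^j\Pi(F;\cdot)\,d\nu^j.\tag{1}$$

The following are the Mecke equation and the Fock space representation [Last and Penrose (2018), Chapters 4 and 18].

**FACT 5.1.** Let $\xi$ be a Poisson process with $\sigma$-finite intensity $\lambda$, and put $D_z\Psi(\xi)=\Psi(\xi+\delta_z)-\Psi(\xi)$. For $g\ge0$,
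$$E\int g(z,\xi)\,\xi(dz)=\int Eg(z,\xi+\delta_z)\,\lambda(dz).$$
If $E|\Psi|^2<\infty$ and $f_n(z_1,\dots,z_n)=ED_{z_1}\cdots D_{z_n}\Psi$, then
$$E|\Psi|^2=\sum_{n\ge0}\|f_n\|^2_{L^2(\lambda^n)}/n!.$$

**PROPOSITION 5.2.** *Let $\Pi$ be a form of degree $m$, let $\alpha>0$, and put $L=\sum_{r=1}^m1/r$. There is a positive measure $H$ with $|H|\le\alpha$ such that, for $1\le j\le m$,*
$$\|\partial^j\Pi(N+H;\cdot)\|_{L^2(N^j)}\le(54mL/\alpha)^j\,|\Pi(N+H)|.$$

PROOF. We choose $H$ at random. Put $\gamma=1/L$, $\beta=32m/\alpha$ and
$$\Lambda(da)=\frac{\alpha\beta^\gamma}{8\Gamma(\gamma)}a^{\gamma-2}e^{-\beta a}\,da,\qquad a>0.$$
Let $\{(a_i,x_i)\}$ be a Poisson process with intensity $\Lambda\otimes N$, and let $H=\sum a_i\delta_{x_i}$. Then $E|H|=\alpha/8$ and $|H|$ has moments of all orders. Hence all the functionals below are square integrable. Put $\Psi=\Pi(N+H)$.

The measure $a^2\Lambda(da)$ is $\alpha\gamma/(8\beta)$ times the gamma law with shape $1+\gamma$ and rate $\beta$. Its orthonormal polynomials $p_k$ are therefore multiples of the Laguerre polynomials $L_k^{(\gamma)}(\beta a)$. The standard formulas for these [Abramowitz and Stegun (1964), Chapter 22] give
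$$p_k(0)^2=\frac{8\beta}{\alpha\gamma}\prod_{i=1}^k\Big(1+\frac\gamma i\Big)\le\frac{8e\beta}{\alpha\gamma},\qquad k\le m.$$
They also show that multiplication by $\beta a$ is tridiagonal in this basis. Its $(k,k)$ entry is $2k+1+\gamma$, and its $(k-1,k)$ entry has modulus $\{k(k+\gamma)\}^{1/2}$. The moduli in row $k$ thus add up to at most $4(k+1)$.

The polynomials $e_r(a)=ap_{r-1}(a)$, $r\ge1$, are orthonormal in $L^2(\Lambda)$. Let $q=\sum_{r=1}^mq_re_r$. The Cauchy–Schwarz inequality and the bound on the row sums give
$$|q'(0)|^2\le\frac{256\,e\,mL^2}{\alpha^2}\sum_rr|q_r|^2,\qquad\int a|q|^2\,d\Lambda\le\frac4\beta\sum_rr|q_r|^2.\tag{2}$$

Now $D_{(a,x)}\Psi$ is a polynomial in $a$ of degree at most $m$ that vanishes at 0. Write it as $\sum_{r=1}^m\Psi_r(x)e_r(a)$. We claim that
$$\sum_rr\int E|\Psi_r(x)|^2\,N(dx)\le mE|\Psi|^2.\tag{3}$$

Indeed, the kernel $f_n$ of $\Psi$ in Fact 5.1 is a polynomial in $a_1,\dots,a_n$ of total degree at most $m$, and it vanishes when any $a_i=0$. Hence
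$$f_n=\sum c_{r_1\dots r_n}(x_1,\dots,x_n)\prod_ie_{r_i}(a_i),$$
where $r_i\ge1$ and $\sum r_i\le m$. The $n$th kernel of $\Psi_r(x)$ is the coefficient of $e_r(a)$ in $f_{n+1}((a,x),\cdot)$. By Fact 5.1, the left side of (3) equals
$$\sum_{n\ge0}\frac1{n!}\sum r_1\|c_{r_1\dots r_{n+1}}\|^2_{L^2(N^{n+1})}.$$
Since $f_{n+1}$ is symmetric, we may replace $r_1$ by the average of $r_1,\dots,r_{n+1}$, which is at most $m/(n+1)$. The result is at most $m\sum_n\|f_{n+1}\|^2/(n+1)!$. This proves (3).

Put $K=27mL/\alpha$. The first part of (2), together with (3), gives
$$E\|\partial\Pi(N+H;\cdot)\|^2_{L^2(N)}\le K^2E|\Psi|^2.$$
The argument applies, with the same $H$, to every form of degree at most $m$. Derivatives evaluated at fixed points are such forms, so by iteration
$$E\|\partial^j\Pi(N+H;\cdot)\|^2_{L^2(N^j)}\le K^{2j}E|\Psi|^2.\tag{4}$$

It remains to control the mass of $H$. By the Mecke equation, the second part of (2), and (3),
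$$E\{|H||\Psi|^2\}=\iint aE|\Psi+D_{(a,x)}\Psi|^2\,d\Lambda\,dN\le\Big(\frac\alpha4+\frac{8m}\beta\Big)E|\Psi|^2=\frac\alpha2E|\Psi|^2.$$
Therefore $E|\Psi|^2\le2E\{|\Psi|^2;|H|\le\alpha\}$. Combining this with (4),
$$E\sum_{j\ge1}(2K)^{-2j}\|\partial^j\Pi(N+H;\cdot)\|^2\le\tfrac23E\{|\Psi|^2;|H|\le\alpha\}.$$
The event $|H|\le\alpha$ has positive probability. So the sum on the left is at most $|\Psi|^2$ for some realization in this event. □

The next lemma supplies the concealed centers. Put $\alpha=\varepsilon/2$ and $\Delta=\sqrt\alpha/2$. For a unit vector $v$, put $\Sigma_v=I_d-(1-\kappa^{-1})vv^T$.

**LEMMA 5.3.** *There are laws $P_v\ge(1-\alpha)N(\Delta v,\Sigma_v)$ and a constant $K_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $v$ be uniform on the unit sphere, let $p\in\{0,1,2\}$, and let $1\le j\le(d-6)/8$. Then every $\phi\in L^2(N^j)$ with values in $(R^d)^{\otimes p}$ satisfies*
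$$\Big|E\int\langle\phi,v^{\otimes p}\rangle\,d(P_v-N)^j\Big|\le\|\phi\|_{L^2(N^j)}\,(K_\varepsilon j/d)^j\,d^{-p/4}.$$

PROOF. We want a law $G=(1-\alpha)\delta_\Delta+\alpha G'$ on the line whose first three moments are $0$, $1-\kappa^{-1}$ and $0$. This prescribes three moments of $G'$. The prescribed squared mean is at most $1/(4\alpha)$, and the prescribed second moment is at least $15/(32\alpha)$. Any mean, positive variance and third moment are attained by a two-point law, so $G'$ exists. Its atoms depend continuously on $\kappa^{-1}\in[0,1/2]$, and so they are bounded in terms of $\varepsilon$.

The law $A=G*N(0,\kappa^{-1})$ has the same first three moments as $N(0,1)$. It has a bounded density $1+g$ with respect to $N(0,1)$. Define
$$dP_v(x)=\{1+g(\langle x,v\rangle)\}\,dN(x).$$
Then $P_v\ge(1-\alpha)N(\Delta v,\Sigma_v)$.

Let $g_l$ be the coefficients of $g$ in the orthonormal Hermite polynomials. They vanish for $l\le3$. By Cramér's inequality these polynomials are bounded by $1.09e^{y^2/4}$ [Abramowitz and Stegun (1964), 22.14.17]. Hence $|g_l|\le K$, with $K$ depending only on $\varepsilon$.

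Let $v'$ be an independent copy of $v$, and put $t=\langle v,v'\rangle$ and $u=t^2/(1-t^2)$. Then
$$\Big|\int g(\langle x,v\rangle)g(\langle x,v'\rangle)\,dN\Big|=\Big|\sum_{l\ge4}g_l^2t^l\Big|\le2K^2u^2.$$
Consequently the squared $L^2(N^j)$ norm of $E\{v^{\otimes p}\prod_{i\le j}g(\langle x_i,v\rangle)\}$ is at most $(2K^2)^jEu^{2j+p/2}$.

The variable $u$ is a ratio of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables. For $n=2j+1$,
$$Eu^n=\prod_{i=1}^n\frac{2i-1}{d-1-2i}\le(2n/d)^n\le(6j/d)^n.$$
Thus $Eu^{2j+p/2}\le(6j/d)^{2j+p/2}$. Since $(6j)^{p/4}\le3^j$, the Cauchy–Schwarz inequality gives the lemma with $K_\varepsilon=27K$. □

PROOF OF THEOREM 3.1(a). Put $R=\Delta d^{1/6}/20$. Taking $c(\varepsilon)$ small ensures that $R\ge2\Delta$ and $m\le(d-6)/8$. Consider two statements.

(i) All values of the estimate on $\mathcal V(N)$, and on every $\mathcal V(N(\Delta v,\Sigma_v))$, have norm at most $R$.

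(ii) For every $v$, all values $\theta$ on $\mathcal V(N(\Delta v,\Sigma_v))$ satisfy $\langle\theta,v\rangle\ge\Delta/2$.

If (i) fails, then $B^M\ge B^E\ge R/2$. If (ii) fails, then $B^E\ge\Delta/2$ and $B^M\ge\sqrt\kappa\,\Delta/2$. Either conclusion proves the theorem, so assume that both statements hold.

Put $D=R+|h|$, $W=w/D$ and $y=h/D$. Define the forms
$$\Pi_0(F)=\int W\,dF^m,\qquad\Pi_1(F)=\frac1{3R}\int Wh\,dF^m,\qquad\Pi_2(F)=\int Wyy^T\,dF^m.$$
Their integrands are bounded, and $|\Pi_2|\le\operatorname{tr}\Pi_2\le\Pi_0$.

Let $F$ be a positive multiple of a law covered by (i), and let $\theta$ be a value of the estimate at that law. We have $\Pi_0(F)>0$, since otherwise every point would be a minimizer. For a unit vector $u$, let $\chi_u=\langle U(h-\theta),u\rangle$ if $h\ne\theta$, and $\chi_u=1$ if $h=\theta$. The one-sided derivative of the criterion at $\theta$ in the direction $-u$ is $\int w\chi_u\,dF^m$, so this integral is nonnegative.

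Put $r=|h-\theta|$. Then $0\le D-r\le2R$ and $D\chi_u=\langle h-\theta,u\rangle+(D-r)\chi_u$. Hence
$$\langle\theta,u\rangle\Pi_0(F)\le3R\langle\Pi_1(F),u\rangle+2R\int W\chi_u^+\,dF^m.\tag{5}$$
Taking $u$ opposite to $\Pi_1(F)$ shows that $|\Pi_1(F)|\le\Pi_0(F)$.

Suppose now that $F$ is a multiple of a law in $\mathcal V(N(\Delta v,\Sigma_v))$, and take $u=v$. By (ii), $\chi_v>0$ implies $\langle h,v\rangle\ge\langle\theta,v\rangle\ge\Delta/2$. If also $D\ge4R$, then $r\ge D/2$ and $\chi_v\le2\langle y,v\rangle$. If instead $D<4R$, then $\langle y,v\rangle\ge\Delta/(8R)$. In all cases
$$\chi_v^+\le2|\langle y,v\rangle|+64(R/\Delta)^2\langle y,v\rangle^2.$$
Insert this in (5), and use $4R|s|\le\Delta/4+16R^2s^2/\Delta$ and $R\ge\Delta$. We get
$$\frac\Delta4\Pi_0(F)\le3R\langle\Pi_1(F),v\rangle+\frac{144R^3}{\Delta^2}v^T\Pi_2(F)v.\tag{6}$$

Apply Proposition 5.2 to $\Pi=(\Pi_0,\Pi_1,\Pi_2)$, and let $H$ be the resulting measure. Since $|H|\le\alpha$, the measure $N+H$ is a multiple of a law in $\mathcal V(N)$. Thus $S=\Pi_0(N+H)>0$ and $|\Pi(N+H)|\le2S$. Also $(1-\alpha)/(1+\alpha)\ge1-\varepsilon$, so (6) holds for $F=P_v+H$ and every $v$.

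Let $v$ be uniform on the sphere. By (1), Proposition 5.2, Lemma 5.3 and $j^j/j!\le e^j$,
$$|E\langle\Pi_p(P_v+H)-\Pi_p(N+H),v^{\otimes p}\rangle|\le2Sd^{-p/4}\sum_{j\ge1}\Big(\frac{54eK_\varepsilon mL}{\alpha d}\Big)^j\le\frac S2d^{-p/4}$$
for $p=0,1,2$, provided that $c(\varepsilon)$ is small enough.

Because $H$ does not depend on $v$, we have $E\langle\Pi_1(N+H),v\rangle=0$ and $Ev^T\Pi_2(N+H)v\le S/d$. Averaging (6) and dividing by $S$ now gives
$$\frac\Delta8\le\frac{3R}{2d^{1/4}}+\frac{144R^3}{\Delta^2\sqrt d}\le(0.075+0.018)\Delta.$$
This is a contradiction. □

PROOF OF THEOREM 3.1(b). Let $h$ be the barycenter of the points of greatest halfspace depth in a sample of size $m$ from $F\in\mathcal V(N(\mu,\Sigma))$.

The largest difference between the empirical and true probabilities of a halfspace has expectation at most $C\sqrt{d/m}$ [van der Vaart and Wellner (1996), Sections 2.6 and 2.14]. By the bounded differences inequality, this difference is at most $\varepsilon/8$ outside an event of probability $p\le1/(8\sqrt\kappa)$, if $C_0$ is large.

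Under $F$, the depth of $\mu$ is at least $(1-\varepsilon)/2$. A point at Mahalanobis distance $s$ from $\mu$ has depth at most $(1-\varepsilon)\Phi(-s)+\varepsilon$, where $\Phi$ is the standard normal distribution function. Outside the exceptional event, the distance $s$ of $h$ therefore satisfies $\Phi(s)-1/2\le5\varepsilon/3$. As $\Phi$ is concave on $[0,\infty)$ and $\Phi(3/2)-1/2>5/12$, this gives $s\le r:=6\varepsilon$.

Let $\mathcal E$ be the Mahalanobis ball of radius $r$ about $\mu$. Its Euclidean diameter is at most $2r$. Suppose that a value $\theta$ of the estimate is at Euclidean distance $t>0$ from $\mathcal E$, and let $\theta'$ be its projection on $\mathcal E$. For $h\in\mathcal E$ we have $|h-\theta|^2\ge|h-\theta'|^2+t^2$, and so
$$|h-\theta|-|h-\theta'|\ge t^2/(4r+t).$$
For any other $h$ this difference is at least $-t$. Minimality gives $(1-p)t\le p(4r+t)$, whence $t\le8rp$. The Mahalanobis distance of $\theta$ from $\mu$ is then at most $r+\sqrt\kappa\,t\le2r$. □

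We turn to Theorem 3.2.

**LEMMA 5.4.** *Let $k\ge1$ be an integer, $R>0$ and $M=3kR/\varepsilon$. There are laws $G_\pm\ge(1-\varepsilon)\delta_{\pm R}$ on $[-M,M]$ with the same first $k$ moments.*

PROOF. Let $q$ be a polynomial of degree at most $k$ with $|q|\le1$ on $[-M,M]$. Bernstein's inequality $|q'(s)|\le k(M^2-s^2)^{-1/2}$ gives $|q(R)-q(-R)|\le\varepsilon$. By the Hahn–Banach and Riesz theorems, the functional $q\mapsto q(R)-q(-R)$ is represented on polynomials of degree at most $k$ by a signed measure $\omega$ of total variation at most $\varepsilon$. Its total mass is zero. Take $G_+$ and $G_-$ to be the normalizations of $\delta_R+\omega^-$ and $\delta_{-R}+\omega^+$. □

For a unit vector $v$, let $F_\pm$ be the law of $Z+av$, where $a\sim G_\pm$ is independent of $Z$. Then $F_\pm\in\mathcal V(N(\pm Rv,I_d))$. The point of the next lemma is its uniformity in $\theta$, which allows $\theta$ to depend on $v$.

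**LEMMA 5.5.** *Suppose that $M^2\ge k$ and $11000\,mM^4\le kd$. Let $\phi:(R^d)^m\to[-1,1]$ be measurable, and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. With probability at least $1-2me^{-10k}$,*
$$\sup_{|\theta|\le M}\Big|\int\phi(x-\theta)\,d(F_+^m-F_-^m)(x)\Big|\le3me^{-k}.$$

PROOF. Put $\nu=G_+-G_-$ and $q=20mM^2$. For a measurable $g:R^d\to[-1,1]$, let
$$J(v)=\int Eg(Z/\sqrt2+av)\,\nu(da).$$
We first show that
$$\Pr(|J(v)|>e^{-k})\le2e^{-q}.\tag{7}$$

If (7) fails, then after a change of sign the set $A=\{J>e^{-k}\}$ has probability greater than $e^{-q}$. Let $V,V'$ be independent and uniform on $A$, and put $t=\langle V,V'\rangle$ and $\lambda=2e^4M^2$. We have
$$J(v)=E\Big\{g(Z/\sqrt2)\int e^{\sqrt2a\langle Z,v\rangle-a^2}\,\nu(da)\Big\}.$$
Average over $V$ and apply the Cauchy–Schwarz inequality in $Z$. Since the moments of $\nu$ up to order $k$ vanish,
$$e^{-2k}\le E\iint e^{2aa't}\,\nu(da)\nu(da')\le4E\sum_{j>k}\frac{(2M^2|t|)^j}{j!}\le4e^{-4(k+1)}Ee^{\lambda|t|}.\tag{8}$$

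Let $f=1_A/\Pr(A)$, with Walsh coefficients $\hat f(S)$, and let $s=\tanh(\lambda/d)$. Bonami's inequality [O'Donnell (2014), Chapter 9] states that $\sum_Ss^{\#S}\hat f(S)^2\le\|f\|_{1+s}^2$. The right side equals $\Pr(A)^{-2s/(1+s)}$. Hence
$$Ee^{\pm\lambda t}=\cosh^d(\lambda/d)\sum_S(\pm s)^{\#S}\hat f(S)^2\le\exp\Big(\frac{\lambda^2}{2d}+\frac{2q\lambda}d\Big)\le e^k.$$
This contradicts (8), and (7) is proved.

Next, write
$$F_+^m-F_-^m=\sum_{i=1}^mF_+^{i-1}\otimes(F_+-F_-)\otimes F_-^{m-i}$$
and fix $i$. For $y\in(R^d)^m$, let $J(y,v)$ be the quantity above for the function $g(z)=\phi(y_1,\dots,y_i+z,\dots,y_m)$. Let $\zeta$ have independent blocks with law $N$, except that its $i$th block has law $N(0,I_d/2)$.

The $i$th term of the integral in the lemma is $EJ(\zeta+b,v)$. Here $b$ is independent of $\zeta$, its $i$th block is $-\theta$, and its other blocks are $a_jv-\theta$ with $|a_j|\le M$. In particular $|b|^2\le4mM^2$.

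Let $\mathcal A_v=\{y:|J(y,v)|>e^{-k}\}$. By (7), Fubini's theorem and Markov's inequality, $\Pr(\zeta\in\mathcal A_v)\le e^{-q/2}$ for all $v$ outside a set of probability at most $2e^{-q/2}\le2e^{-10k}$. Fix such a $v$. For every fixed $b$ with $|b|^2\le4mM^2$, the Cauchy–Schwarz inequality applied to the normal likelihood ratio gives
$$\Pr(\zeta+b\in\mathcal A_v)\le e^{|b|^2-q/4}\le e^{-k}.$$
Since $|J|\le2$, the $i$th term is at most $3e^{-k}$ in modulus for all $|\theta|\le M$. Sum over $i$. □

PROOF OF THEOREM 3.2(a). For a unit vector $u$, the normalized maximum of the densities of $N(\pm\varepsilon u,I_d)$ lies in the neighborhoods of both laws. Hence $B_\eta(\rho)\ge\varepsilon$.

Put
$$k=\lceil10\log(d/\eta)\rceil,\qquad R=\frac\varepsilon3\Big(\frac d{11000\,mk^3}\Big)^{1/4}.$$
It suffices to show that $B_\eta(\rho)\ge R$ when $R>1$. In that case $mR\le d$, $2R\le M$, and Lemma 5.5 applies. We claim that there is a $v$ for which
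$$|Q(F_+,\theta)-Q(F_-,\theta)|\le\eta/4\quad\text{whenever }|\theta|\le2R.\tag{9}$$

If $|\rho|\le1$, the lemma with $\phi=\rho$ bounds the left side by $6me^{-k}\le\eta/4$.

In the Lipschitz case, let $u_1,\dots,u_d$ be the coordinate vectors and put
$$\phi_l(x)=\limsup_{n\to\infty}n\{\rho(x-u_l/n)-\rho(x)\}.$$
Since $2mde^{-10k}<1$, some $v$ satisfies the conclusion of the lemma for all $\phi_l$ at once. Join 0 to $\theta$ by changing one coordinate at a time. This path has length at most $2R\sqrt d$ and stays in the ball of radius $2R$. Along it, $\rho(x-\cdot)$ is the integral of the $\phi_l$. So the left side of (9) is at most $6mR\sqrt d\,e^{-k}\le\eta/4$.

Suppose that $B_\eta(\rho)<R$, and let $\theta_\pm$ be $(\eta/4)$-minimizers at $F_\pm$. Then $|\theta_\pm\mp Rv|<R$, so (9) applies at both points:
$$Q(F_+,\theta_-)\le Q(F_-,\theta_-)+\frac\eta4\le Q(F_-,\theta_+)+\frac\eta2\le Q(F_+,\theta_+)+\frac{3\eta}4.$$
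Thus $\theta_-$ is an $\eta$-minimizer at $F_+$. But $|\theta_--Rv|>R$, a contradiction. □

PROOF OF THEOREM 3.2(b). Let $m_0=2370$ and $k=\lfloor(m-2)/74\rfloor$, so that $k\ge32$. Put
$$n=36k+1,\qquad\tau=30\sqrt{d/k}+60,\qquad\ell(y)=(\tau^2+|y|^2)^{1/2}.$$
Take two disjoint blocks of $k+n$ arguments each. In the first block, let $\mathcal A$ be the list of the averages of all nonempty subsets of the first $k$ points, and call the remaining points $z_1,\dots,z_n$. Define $\mathcal A'$ and $z_1',\dots,z_n'$ from the second block in the same way.

Let $h$ be the first member $a$ of $\mathcal A$ that minimizes
$$s(a)=\max_{b\in\mathcal A}|\operatorname{med}_j\langle U(a-b),z_j-a\rangle|.$$
Define $\rho$ by
$$9\rho(x-\theta)=\ell(h-\theta)+8\max_{a\in\mathcal A'}|\operatorname{med}_j\langle\nabla\ell(h-a),z_j'-\theta\rangle|.\tag{10}$$
This definition is consistent, because $h$ is equivariant under translations. It is also equivariant under orthogonal maps, so $\rho$ is orthogonally invariant. The kernel is convex in $\theta$, and it is normalized because $|\nabla\ell|\le1$.

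Take $\mu=0$. Regard each argument as drawn from the uncontaminated law with probability $1-\varepsilon$, and from the contamination otherwise. If $|u|\le1$, Chebyshev's inequality gives $\Pr(|\langle u,z_j\rangle|>3)\le1/3$. By Hoeffding's inequality, for any fixed set of at most $4^k$ such vectors $u$,
$$\Pr\big(\max_u|\operatorname{med}_j\langle u,z_j\rangle|>3\big)\le4^ke^{-n/18}\le0.01.\tag{11}$$

Let $Y\in\mathcal A$ be the average of the uncontaminated points among the first $k$, or the first point if there are none. With probability at least $1-e^{-k/8}\ge0.98$ there are at least $k/2$ such points. Given this, $E|Y|^2\le2d/k$ and $E\langle Y,\theta\rangle^2\le|\theta|^2/16$.

Outside the event in (11) for the vectors $U(a-b)$,
$$|h-Y|-|Y|-3\le s(h)\le s(Y)\le|Y|+3.$$
So $|h|\le3|Y|+6$ there, and Markov's inequality gives $\Pr(|h|\le\tau)\ge0.95$.

Fix $\theta$, and put $G=\max_{a\in\mathcal A'}|\langle\nabla\ell(h-a),\theta\rangle|$. Define $Y'\in\mathcal A'$ in the same way as $Y$. The event $\{|Y'|\le\tau,\ |\langle Y',\theta\rangle|\le|\theta|\}$ is independent of $h$ and has probability at least $1/2$. On this event $\ell(h-Y')\le2\ell(h)$, and hence
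$$|\langle\nabla\ell(h),\theta\rangle|\le\frac{|\langle h-Y',\theta\rangle|+|\theta|}{\ell(h)}\le2G+\frac{|\theta|}\tau.$$
It follows that $E|\langle\nabla\ell(h),\theta\rangle|\le4EG+|\theta|/\tau$.

Put $\psi=\min(|\theta|^2/\tau,|\theta|)$. On the ball of radius $2\tau$, the Hessian of $\ell$ is at least $I_d/(12\tau)$. By convexity, $\ell(h-\theta)-\ell(h)+\langle\nabla\ell(h),\theta\rangle$ is always nonnegative, and it is at least $\psi/24$ when $|h|\le\tau$. Since $\tau\ge60$,
$$E\{\ell(h-\theta)-\ell(h)\}\ge\frac\psi{30}-4EG-\frac{|\theta|}\tau\ge\frac\psi{60}-4EG-1.\tag{12}$$

Finally, condition on $h$ and $\mathcal A'$, and apply (11) to the $z_j'$ and the vectors $\nabla\ell(h-a)$. Consider the change in the maximum in (10) when its argument moves from 0 to $\theta$. This change is at least $G-6$ with probability at least $3/4$, and it is always at least $-G$. Its expectation is therefore at least $EG/2-6$.

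Together with (12), this gives $9Q(F,\theta)\ge\psi/60-49$. An $\eta$-minimizer satisfies $Q(F,\theta)\le Q(F,0)+1=1$, so $\psi\le3480$. Hence
$$|\theta|\le\max\{3480,(3480\tau)^{1/2}\}\le C_1\{1+(d/m)^{1/4}\}.\qquad\square$$
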